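\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\bu}{\mathbf u}
\newcommand{\wt}{\widetilde}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[A sharp threshold for null controllability]{A sharp threshold for the null controllability of parabolic equations whose coefficients lose regularity at the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $\partial_tz-\Div(A\nabla z)=\chi_\omega g$ in a smooth bounded domain of $\R^n$, with Dirichlet or Neumann condition, when $A$ is uniformly elliptic and is $C^1$ only in the open domain. Suppose that near the boundary the operator is $\partial_x^2+\Div_y(B\nabla_y)$, where $x$ is a normal coordinate, $B$ is $\alpha$-H\"older in $x$ with $0\le\alpha<1$, and $x\partial_xB\le mB$. We prove null controllability from every nonempty open set, in every time, when $m<2(1+\alpha)/(1-\alpha)$. If $n\ge3$ and one boundary component is a torus, then for every $m$ above this value we construct a coefficient in the same class, smooth in the open domain, for which null controllability fails in every time from every set at positive distance from that component. In this setting we also find the optimal exponents, endpoints excluded, in the spectral inequality and in the cost of fast controls. Without the block form, $|\nabla A|\le\eta/\mathrm{dist}(\cdot,\partial\Omega)$ suffices for small $\eta$, and the examples show that it does not suffice for large $\eta$. This measures how much regularity the controllability theorem of Wu, Hu, Sun and Yang needs at the uncontrolled part of the boundary.
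\end{abstract}

\maketitle

\section{Introduction}

The equation $\partial_tz-\Div(A\nabla z)=\chi_\omega g$ is null controllable from any nonempty open set $\omega$, in any time, when the domain is smooth and $A$ is uniformly elliptic and Lipschitz up to the boundary \cite{LR,FI,BM}. Jumps across a smooth interface are also admissible \cite{LRR}, and in dimension one no regularity is needed \cite{AE}. The conclusion may fail if $A$ degenerates. For the Grushin operator $\partial_x^2+|x|^m\partial_y^2$, controlled from a strip away from $x=0$, it holds for $m<2$, requires a positive time for $m=2$, and fails for $m>2$ \cite{BCG}. See \cite{BHT,Va} for recent developments.

Wu, Hu, Sun and Yang \cite{WHSY} treat arbitrary boundary degeneracies in any dimension by letting the control act around the part of the boundary that is degenerate or not $C^2$. On the rest of the boundary there need be no control. Their Assumption 2.1 asks that $A$ be uniformly elliptic there, and that $A\in C^2(\Omega)$ with $\Omega$ open. Their Carleman computation uses bounds for the derivatives of $A$ up to the uncontrolled boundary. This leads to the question of the present paper: \emph{how fast may $\nabla A$ blow up at a boundary which is smooth, nondegenerate and uncontrolled?} Write $d$ for the distance to the boundary. Our answers are the following.

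\begin{itemize}
\item[(1)] The critical rate is $1/d$. The bound $|\nabla A|\le\eta/d$ with small $\eta$ gives null controllability. With large $\eta$ it does not, on suitable smooth domains in every dimension $n\ge3$. In particular, the assumption of \cite{WHSY} is insufficient if it is read as interior regularity only.
\item[(2)] For operators of the form $\partial_x^2+\Div_y(B\nabla_y)$ near the boundary we find the critical constant. If $B$ is $\alpha$-H\"older in $x$ and $x\partial_xB\le mB$, the threshold is
\[
m_\alpha=2\,\frac{1+\alpha}{1-\alpha}.
\]
The positive result needs no bound on tangential derivatives. The counterexamples need $n\ge3$ and a boundary component diffeomorphic to a torus. The case $m=m_\alpha$ is left open.
\item[(3)] In the same class, the optimal exponent of the eigenvalue in the spectral inequality is $\frac12(1+m/m_\alpha)$. For $m<m_\alpha$, the optimal exponent of $1/T$ in the logarithm of the control cost is $(m_\alpha+m)/(m_\alpha-m)$. Both statements exclude the endpoint, and optimality is proved on the domains described in (2).
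\end{itemize}

The closest negative results are the counterexamples to unique continuation of Pli\'s \cite{Pl}, K.~Miller \cite{KM} and Mandache \cite{Ma}, and Filonov's compactly supported eigenfunction \cite{Fi}. Their coefficients are non-Lipschitz at interior points, and in Filonov's example even approximate controllability fails. Our coefficients are smooth inside, so approximate controllability holds. In view of \cite{Fi}, the mere existence of such an example is not surprising. What is new, to our knowledge, is the threshold, with matching upper and lower bounds. For $\alpha=0$ it equals the Grushin threshold. Thus a matrix $B$ that is uniformly close to the identity can obstruct control just as $x^mI$ does.

Several ideas are borrowed. The examples transfer a solution back and forth between two tangential directions while raising its frequency, as in \cite{Pl,KM,Ma}. Krymskii, Logunov and Pagano \cite{KLP} used this mechanism to obtain doubly exponential decay in a cylinder. Here it must run at the maximal speed allowed by $m$, and begin at the first scale allowed by $\alpha$. Placing quasimodes in layers that accumulate at the boundary goes back to Castro and Zuazua \cite{CZ}, for waves. On the positive side, one-sided conditions on the derivative of an operator family are classical in logarithmic convexity \cite{AN}. Mollifying a coefficient at a scale that depends on the frequency is due to \cite{CDS}, and it was combined with a blow-up bound on the derivative in \cite{CDK}, for hyperbolic equations. To pass from single eigenfunctions to their sums, we apply a stationary Carleman estimate to the whole sequence $(L^Nu)_{N\ge0}$. After normalisation, this sequence solves a system whose potential is an almost normal weighted shift.

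Section 2 states the results and gives examples. Section 3 contains auxiliary results. Section 4 proves the Carleman estimate and the two positive theorems. Section 5 constructs the counterexamples.

\section{Main results}

\subsection{General statements}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with smooth boundary $\Gamma$. We consider
\begin{equation}\label{eq}
\begin{cases}
\partial_tz-\Div(A\nabla z)=\chi_\omega g&\text{in }\Omega\times(0,T),\\
z=0\ \text{ or }\ A\nabla z\cdot\nu=0&\text{on }\Gamma\times(0,T),\\
z(0)=z_0&\text{in }\Omega.
\end{cases}
\end{equation}

\begin{assumption}\label{A1}
The matrix $A$ is real and symmetric, $A\in C^1(\Omega)$, and $\beta I\le A\le\beta^{-1}I$ in $\Omega$ for some $\beta>0$.
\end{assumption}

Let $L$ be the self-adjoint operator of the form $\int_\Omega A\nabla v\cdot\nabla v$ on $\mathcal V=H^1_0(\Omega)$ or $\mathcal V=H^1(\Omega)$. The boundary conditions in \eqref{eq} are understood in this sense. Let $E_\lambda$ be the span of the eigenfunctions with eigenvalue at most $\lambda$. All functions are real, and $\|\cdot\|$ is the $L^2$ norm.

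We denote by $\mathcal C_T\in[0,\infty]$ the best constant in
\[
\|e^{-TL}v\|\le\mathcal C_T\|e^{-tL}v\|_{L^2(\omega\times(0,T))},\qquad v\in L^2(\Omega).
\]
By duality, \eqref{eq} is null controllable in time $T$ if and only if $\mathcal C_T<\infty$, and $\mathcal C_T$ is then the cost of the controls. The \emph{spectral inequality with exponent $\gamma$} is the assertion that, for some $C$,
\begin{equation}\label{S}
\|u\|\le Ce^{C\lambda^\gamma}\|u\|_{L^2(\omega)}\qquad\text{for all }\lambda\ge1,\ u\in E_\lambda.
\end{equation}

Fix a smooth Riemannian metric on $\Gamma$, with measure $dy$. Fix smooth coordinates $(x,y)\in[0,\rho_0]\times\Gamma$ on a collar of $\Gamma$, with $\Gamma=\{x=0\}$, in which Lebesgue measure is $dx\,dy$. Such coordinates always exist: if it is $J\,ds\,dy$ in some collar coordinates $(s,y)$, take $x=\int_0^sJ$. The function $x$ is comparable to $d$.

\begin{assumption}\label{A2}
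Let $m>0$ and $0\le\alpha<1$. In the collar,
\[
A\nabla v\cdot\nabla v=|\partial_xv|^2+B(x,y)\nabla_yv\cdot\nabla_yv,
\]
where the symmetric tensor $B$ satisfies
\begin{equation}\label{cond}
x\,\partial_xB\le mB,\qquad |B(x,y)-B(x',y)|\le C|x-x'|^\alpha .
\end{equation}
\end{assumption}

For $\alpha=0$ the second condition follows from Assumption \ref{A1}. Put
\[
q=\frac{1-\alpha}{1+\alpha},\qquad m_\alpha=\frac2q,\qquad \gamma_*=\frac12\Big(1+\frac m{m_\alpha}\Big).
\]

\begin{theorem}\label{TH1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\omega\subset\Omega$ be open and nonempty. For either boundary condition, \eqref{S} holds for every $\gamma>\gamma_*$. If $m<m_\alpha$, then \eqref{eq} is null controllable in every time, and for every $s>(m_\alpha+m)/(m_\alpha-m)$ there is $C$ such that
\[
\mathcal C_T\le\exp(CT^{-s}),\qquad 0<T\le1.
\]
\end{theorem}

The next theorem shows that none of these numbers can be improved. We write $\T=\R/2\pi\mathbb Z$.

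\begin{theorem}\label{TH2}
Let $n\ge3$. Suppose that a component $\Gamma_*$ of $\Gamma$ is diffeomorphic to $\T^{n-1}$, and give it the flat metric. Let $m>0$, $0\le\alpha<1$, $0<\gamma<\gamma_*$ and $\varepsilon>0$. There is $A\in C^\infty(\Omega)$ satisfying Assumptions \ref{A1} and \ref{A2}, with
\[
-mB\le x\,\partial_xB\le mB,\qquad |B-I|\le\varepsilon,
\]
such that the following hold for both boundary conditions and every measurable $\omega\subset\Omega$ at positive distance from $\Gamma_*$.
\begin{itemize}
\item[(i)] The spectral inequality \eqref{S} with exponent $\gamma$ fails.
\item[(ii)] If $\gamma\ge1$, which can be arranged exactly when $m>m_\alpha$, then \eqref{eq} is not null controllable in any time.
\item[(iii)] If $\gamma<1$, then $\limsup_{T\to0}T^{\gamma/(1-\gamma)}\log\mathcal C_T=\infty$.
\end{itemize}
Moreover, $|\nabla A|\le C/d$ if $\alpha=0$, and $A\in C^{\alpha/(1+\alpha)}(\overline\Omega)$ if $\alpha>0$.
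\end{theorem}

Note that $\gamma_*/(1-\gamma_*)=(m_\alpha+m)/(m_\alpha-m)$, so (iii) matches Theorem \ref{TH1}. The hypothesis on $\Gamma_*$ holds for a solid torus in $\R^3$, and for a tubular neighbourhood of an embedded $\T^{n-2}\subset\R^{n-1}\subset\R^n$.

Without the block form we obtain the critical rate, though not the critical constant.

\begin{theorem}\label{TH3}
For every $\gamma>1/2$ there is $\eta=\eta(n,\beta,\gamma)>0$ with the following property. If Assumption \ref{A1} holds and $|\nabla A|\le\eta/d$ near $\Gamma$, then \eqref{S} holds for either boundary condition and every nonempty open $\omega$. In particular, taking $\gamma<1$, \eqref{eq} is null controllable in every time.
\end{theorem}

\subsection{Specific examples}\leavevmode

\smallskip\noindent{\bf Example 1.} Let $\Omega\subset\R^3$ be a solid torus from which a small closed ball has been removed. Take $A$ from Theorem \ref{TH2} with $\alpha=0$, $m=3$ and $\gamma=1$. Multiply it by a smooth function which is positive in $\Omega$, vanishes on the inner sphere, and equals $1$ outside a small neighbourhood of that sphere. Let $\omega$ be a neighbourhood of the inner sphere at positive distance from the torus. Then $A$ is smooth in $\Omega$, the control surrounds the whole degenerate boundary, and $A$ is uniformly elliptic away from that boundary. These are the hypotheses of \cite{WHSY}, read literally. The quasimodes of Section 5 are supported near the torus, so they are unaffected by the modification. By Lemma \ref{Lquasi}, the equation is not null controllable in any time. Hence the regularity assumed in \cite{WHSY} has to include some control of $A$ at the uncontrolled boundary.

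\smallskip\noindent{\bf Example 2.} Let $\Omega$ be as in Theorem \ref{TH2}, let $0<\alpha<1$, and let $m>2/(1-\alpha)^2$. There is then $A\in C^\infty(\Omega)\cap C^\alpha(\overline\Omega)$, H\"older continuous in all directions and satisfying Assumptions \ref{A1} and \ref{A2}, for which the conclusion of (ii) holds. This is proved at the end of Section 5.

\smallskip\noindent{\bf Example 3.} All the coefficients of Theorem \ref{TH2} give approximately controllable equations, for every nonempty open $\omega$ and every $T$. Indeed, by Lemma \ref{Lint} no nonzero eigenfunction vanishes on $\omega$, and the Fattorini--Hautus criterion applies.

\section{Auxiliary results}

Under Assumption \ref{A1}, $L$ is nonnegative and has compact resolvent, so \eqref{eq} is well posed in $L^2(\Omega)$. We use the following form of the Lebeau--Robbiano method \cite{LM}: if \eqref{S} holds with some $\gamma<1$, then
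\begin{equation}\label{LRM}
\mathcal C_T\le\exp\big(CT^{-\gamma/(1-\gamma)}\big),\qquad0<T\le1.
\end{equation}
Thus the controllability assertions of Theorems \ref{TH1} and \ref{TH3} follow from \eqref{S}. It is enough to prove \eqref{S} for large $\lambda$. We always write $\mu=\sqrt\lambda$.

\begin{lemma}\label{Lmass}
There is $c_1>0$ such that, for large $\mu$ and all $u\in E_\lambda$,
\[
\|u\|^2\le6\,\|u\|^2_{L^2(\Omega\setminus\{x\le2c_1/\mu\})}.
\]
\end{lemma}

\begin{proof}
The identity $u(x,y)=u(x+r,y)-\int_x^{x+r}\partial_xu$ gives
\[
\|u\|^2_{L^2(x<r)}\le2\|u\|^2_{L^2(r<x<2r)}+2r^2\|\partial_xu\|^2_{L^2(x<2r)}.
\]
The last term is at most $Cr^2\mu^2\|u\|^2$. For $r=2c_1/\mu$ with $c_1$ small, it is at most $\frac12\|u\|^2$.
\end{proof}

The next lemma uses the harmonic extension of \cite{LR,JL}.

\begin{lemma}\label{Lint}
Let $\omega\subset\Omega$ be open and nonempty, and let $K\subset\Omega$ be compact. There are $C$ and $\theta>0$ with the following property. If $\lambda\ge1$, $u\in E_\lambda$, $\|u\|=1$ and $W(s)=L^{-1/2}\sinh(sL^{1/2})u$, then
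\[
|\partial_s^jW(s,X)|\le Cj!\,e^{C\mu}\|u\|_{L^2(\omega)}^\theta,\qquad j\ge0,\ |s|\le1,\ X\in K.
\]
\end{lemma}

\begin{proof}
The function $W$ is odd in $s$ and solves $\partial_s^2W+\Div(A\nabla W)=0$ in $\R\times\Omega$, with Cauchy data $(0,u)$ at $s=0$. It is entire in $s$, and $\|W(s)\|\le|s|e^{\mu|s|}$.

The coefficients are Lipschitz on compact subsets. So the interior H\"older stability estimate for the Cauchy problem and a finite chain of three-ball inequalities \cite{ARRV}, followed by local boundedness, give
\[
|W|\le Ce^{C\mu}\|u\|_{L^2(\omega)}^{\theta_1}\quad\text{on }[-1,1]\times K
\]
for some $\theta_1>0$. Local boundedness, applied to $W(\cdot+is')$, also gives $|W(s,X)|\le Ce^{C\mu}$ for complex $|s|\le3$ and $X\in K$. By the two-constants theorem in the disc $\{|s|<3\}$ slit along $[-1,1]$, the first bound extends to complex $|s|\le2$ with a smaller exponent. Cauchy's inequalities finish the proof.
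\end{proof}

The last lemma holds for any nonnegative self-adjoint operator $L$ on $L^2(\Omega)$. Its form domain $\mathcal V$ carries the norm $\|(1+L)^{1/2}\cdot\|$.

\begin{lemma}\label{Lquasi}
Suppose that for infinitely many integers $j$ there are $v_j\in\mathcal V$ and $\lambda_j$, with $\lambda_j\to\infty$, such that
\[
\|v_j\|=1,\qquad v_j=0\text{ on }\omega,\qquad\|(L-\lambda_j)v_j\|_{\mathcal V'}\le\epsilon_j:=\exp(-j\lambda_j^\gamma).
\]
Then conclusions {\rm(i)--(iii)} of Theorem \ref{TH2} hold.
\end{lemma}

\begin{proof}
Let $u_j$ be the spectral projection of $v_j$ on $[0,2\lambda_j]$. Since $(\zeta-\lambda_j)^2\ge(1+\zeta)/4$ for $\zeta\ge2\lambda_j\ge2$, we have $\|v_j-u_j\|\le2\epsilon_j$. Hence $\|u_j\|\to1$ and $\|u_j\|_{L^2(\omega)}\le2\epsilon_j$, which proves (i).

The function $e(t)=e^{-tL}v_j-e^{-t\lambda_j}v_j$ solves $e'+Le=-e^{-t\lambda_j}(L-\lambda_j)v_j$ with $e(0)=0$. The energy estimate gives $\|e(t)\|\le e^t\epsilon_j$. Therefore
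\[
\mathcal C_T\ge\frac{e^{-\lambda_jT}-e^T\epsilon_j}{\sqrt T\,e^T\epsilon_j}.
\]
If $\gamma\ge1$, let $j\to\infty$ to get (ii). If $\gamma<1$, take $T=\lambda_j^{\gamma-1}$. Then $\log\mathcal C_T\ge(j-1)T^{-\gamma/(1-\gamma)}-C$, which gives (iii).
\end{proof}

\section{Carleman estimates}

Until Theorem \ref{TH1} is proved, Assumptions \ref{A1} and \ref{A2} are in force. Fix $p>m/2$ and $\varepsilon>0$, and put $\vartheta=m/(2p)\in(0,1)$. Constants may depend on these numbers, but not on the large parameter $\mu$. Set
\[
k_0=\mu^{1+\varepsilon},\qquad x_0=\mu^{-q(1+2\varepsilon)},\qquad\ell=x_0^{1/(1-\alpha)},\qquad x_1=c_1/\mu .
\]

We first regularise $B$ on $\{x\le2x_0\}$. Let $B_\ell(x,y)=\int B(x+\ell s,y)\varsigma(s)\,ds$, where $\varsigma\in C_0^\infty(0,1)$ is a probability density. Let $0\le\chi\le1$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
\[
\wt B=\chi(x/x_0)B_\ell+(1-\chi(x/x_0))B .
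\]
This tensor is uniformly elliptic. By \eqref{cond}, $|B_\ell-B|\le C\ell^\alpha$ and $|\partial_xB_\ell|\le C\ell^{\alpha-1}=C/x_0$. Hence
\begin{equation}\label{Btilde}
|B-\wt B|\le C\ell^\alpha\mathbf 1_{x\le2x_0},\qquad\partial_x\wt B\le Cx_0^{-1}\wt B\quad\text{for }x\le2x_0 .
\end{equation}

The weight is $\varphi(x)=\int_0^xk$, where
\[
k(x)=k_0\Big(1+\frac x{x_0}\Big)^p\exp\Big(\frac{Mx}{x+x_0}\Big),\qquad\text{so that}\quad\frac{k'}k=\frac p{x+x_0}+\frac{Mx_0}{(x+x_0)^2}.
\]
For $x\ge2x_0$ we have $m/x\le m/(x+x_0)+2mx_0/(x+x_0)^2$. By \eqref{cond} and \eqref{Btilde}, we can therefore fix the constant $M$ so large that
\begin{equation}\label{key}
\partial_x\wt B\le2\vartheta\,\frac{k'}k\,\wt B\qquad\text{in the whole collar.}
\end{equation}
For $x\ge x_1/4$ we have $k(x)(x+x_0)\ge c\mu^\varepsilon$. Also $k'$ is comparable to $k/(x+x_0)$, and $|k'''|\le Ck/(x+x_0)^3$. Thus, uniformly on $[x_1/4,\rho_0]$,
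\begin{equation}\label{lower}
|k'''|+k'^2+\mu^2k'+\mu^3=o(k'k^2)\qquad(\mu\to\infty).
\end{equation}

\begin{proposition}\label{Carl}
Let $Z$ be an operator on a real separable Hilbert space $\mathsf H$, with $\|Z\|\le2\mu^2$ and $\|ZZ^*-Z^*Z\|\le4\mu^3$. Put
\[
P=e^\varphi\big(-\partial_x^2-\Div_yB\nabla_y-Z\big)e^{-\varphi},\qquad\tn w^2=\iint k'\big(|\nabla w|^2+k^2|w|^2\big)\,dx\,dy .
\]
For large $\mu$, every $\mathsf H$-valued $w\in H^2$ with compact support in $(x_1/2,\rho_0)\times\Gamma$ satisfies $\tn w\le C\|Pw\|$.
\end{proposition}

\begin{proof}
\emph{Step 1: the regularised operator.} Define $\wt P$ as $P$, with $\wt B$ in place of $B$. We show that
\begin{equation}\label{step1}
\tn w\le C\|\wt Pw\|
\end{equation}
for $w\in H^2$ with compact support in $(x_1/4,\rho_0)\times\Gamma$. By density we may take $w$ smooth. Let $Z_s$ and $Z_a$ be the symmetric and antisymmetric parts of $Z$. Then $\wt P=P_s+P_a$, with
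\[
P_s=-\partial_x^2-\Div_y\wt B\nabla_y-k^2-Z_s,\qquad P_a=2k\partial_x+k'-Z_a .
\]
Integration by parts gives
\begin{align*}
2\langle P_sw,P_aw\rangle={}&\iint\Big(4k'|\partial_xw|^2+(4k'k^2-k''')|w|^2-2k\,\partial_x\wt B\,\nabla_yw\cdot\nabla_yw\Big)\\
&+\tfrac12\langle(Z^*Z-ZZ^*)w,w\rangle,\\
\langle P_sw,k'w\rangle={}&\iint k'\Big(|\partial_xw|^2+\wt B\nabla_yw\cdot\nabla_yw-k^2|w|^2-Z_sw\cdot w\Big)-\frac12\iint k'''|w|^2 .
\end{align*}
No tangential derivative of $\wt B$ appears. Add $2(1+\vartheta)$ times the second identity to the first, and use \eqref{key} and \eqref{lower}. The result is at least
\[
\iint k'\Big(4|\partial_xw|^2+2(1-\vartheta)\wt B\nabla_yw\cdot\nabla_yw+\big(2(1-\vartheta)-o(1)\big)k^2|w|^2\Big).
\]
On the other hand, it is at most
\[
2\langle P_sw,P_aw\rangle+\|P_sw\|^2+4\|k'w\|^2\le\|\wt Pw\|^2+4\|k'w\|^2 .
\]
The last term is absorbed by \eqref{lower}. This proves \eqref{step1}.

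\emph{Step 2: the regularisation error.} Let $w$ be as in the statement. Then
\[
\wt Pw=Pw+\Div_yG,\qquad G=(B-\wt B)\nabla_yw .
\]
The field $G$ is supported in $\{x_1/2\le x\le2x_0\}$. If $x_0\le x_1/4$ it vanishes, and we are done.

Otherwise let $O=(x_1/4,4x_0)\times\Gamma$. On $O$, $k$ is comparable to $k_0$ and $k'$ to $k_0/x_0$. Since $P_a$ is antisymmetric, $\wt P+M_1k_0^2$ is coercive on $H^1_0(O;\mathsf H)$ for a large constant $M_1$. By the Lax--Milgram theorem there is $w_1$ in this space with
\[
(\wt P+M_1k_0^2)w_1=\Div_yG,\qquad\|\nabla w_1\|+k_0\|w_1\|\le C\|G\| .
\]
As $\Div_yG\in L^2$, we have $w_1\in H^2_{\rm loc}(O)$.

Choose $\zeta\in C_0^\infty(x_1/4,4x_0)$, equal to $1$ on $[x_1/2,2x_0]$, with $|\zeta^{(j)}|\le Cx_1^{-j}\le Ck_0^j$ for $j\le2$. Then
\[
\wt P(w-\zeta w_1)=Pw+M_1k_0^2\zeta w_1-[\wt P,\zeta]w_1 .
\]
The last two terms have norm at most $Ck_0\|G\|$. Since $k'\le Ck_0^2$ on $O$, also $\tn{\zeta w_1}\le Ck_0\|G\|$. Applying \eqref{step1} to $w-\zeta w_1$, we get
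\[
\tn w\le C\|Pw\|+Ck_0\|G\| .
\]
Finally, by \eqref{Btilde},
\[
k_0\|G\|\le Ck_0\ell^\alpha\Big(\frac{x_0}{k_0}\Big)^{1/2}\tn w=C\big(k_0x_0^{1/q}\big)^{1/2}\tn w=C\mu^{-\varepsilon/2}\tn w,
\]
and this term is absorbed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TH1}]
Let $u\in E_\lambda$ with $\|u\|=1$. Put $N_0=\lceil\mu\rceil$ and, for $N\ge0$,
\[
\kappa_N=2\lambda\sqrt{\frac{\min(N+1,N_0)}{N_0}},\qquad u_N=\frac{L^Nu}{\kappa_0\cdots\kappa_{N-1}} .
\]
Then $u_0=u$, $u_N\in E_\lambda$, $\kappa_N\ge1$, and
\begin{equation}\label{tail}
\|u_N\|\le2^{-N}\big(N_0^{N_0}/N_0!\big)^{1/2}\le2^{-N}e^{N_0/2}.
\end{equation}
So $\bu=(u_N)_{N\ge0}$ takes values in the space $\mathsf H$ of square summable sequences. It satisfies
\[
-\Div(A\nabla\bu)=Z\bu,\qquad(Z\mathbf v)_N=\kappa_Nv_{N+1}.
\]
We have $\|Z\|=2\mu^2$. The operator $ZZ^*-Z^*Z$ is diagonal, with entries $\kappa_N^2-\kappa_{N-1}^2\in[0,4\mu^3]$, where $\kappa_{-1}=0$.

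Let $\psi(x)$ be a cutoff equal to $1$ on $[x_1,\rho_0/2]$ and supported in $(x_1/2,\rho_0)$. We take its $j$-th derivative to be $O(\mu^j)$ on $[x_1/2,x_1]$ and $O(1)$ on $[\rho_0/2,\rho_0]$. Apply Proposition \ref{Carl} to $w=e^\varphi\psi\bu$, for which $Pw=-e^\varphi[\partial_x^2,\psi]\bu$.

Near $x_1$ we use $\|\nabla\bu\|\le C\mu\|\bu\|$, which holds because each $u_N$ is in $E_\lambda$. On $\{\rho_0/2\le x\le\rho_0\}$ we use Caccioppoli's inequality. With $K=\Omega\setminus\{x<\rho_0/4\}$ and $\Phi=\varphi(\rho_0)$, we obtain
\[
e^{\varphi(2x_1)}\|\bu\|_{L^2(2x_1<x<\rho_0/2)}\le C\mu^2e^{\varphi(x_1)}\|\bu\|+C\mu e^\Phi\|\bu\|_{L^2(K)} .
\]
Now $\varphi(2x_1)-\varphi(x_1)\ge c_1\mu^\varepsilon$. Lemma \ref{Lmass}, applied to each $u_N$, lets us absorb the first term on the right. Hence
\begin{equation}\label{collar}
1\le\|\bu\|\le C\mu e^\Phi\|\bu\|_{L^2(K)} .
\end{equation}

For large $\mu$ we have $\Phi\ge\mu$. By \eqref{tail}, the components with $N\ge10\Phi$ contribute at most $1/2$ to the right side of \eqref{collar}. For the others we use $L^Nu=\partial_s^{2N+1}W(0)$ and Lemma \ref{Lint}:
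\[
\|u_N\|_{L^2(K)}\le C(2N+1)!\,e^{C\mu}\|u\|^\theta_{L^2(\omega)} .
\]
It follows that $\|u\|_{L^2(\omega)}\ge\exp(-C\Phi\log\Phi)$. Finally,
\[
\Phi\le Ck_0x_0^{-p}=C\mu^{1+\varepsilon+qp(1+2\varepsilon)},
\]
and this exponent tends to $1+qm/2=2\gamma_*$ as $\varepsilon\to0$ and $p\to m/2$. This proves \eqref{S} for every $\gamma>\gamma_*$. The other assertions follow from \eqref{LRM}.
\end{proof}

\begin{remark}
If $\alpha=0$, then $x_0=o(x_1)$, so $\wt B=B$ wherever the estimate is used and Step 2 is not needed. For $\alpha>0$, the H\"older condition allows the slope $k$ of the weight to stay close to $\mu$ up to the distance $x_0\approx\mu^{-q}$. Beyond that distance, $k$ grows like $x^{m/2}$. The examples of Section 5 have exactly this decay profile.
\end{remark}

For Theorem \ref{TH3} we use the following three-ball inequality in $\R^{n+1}$. There is $\eta_0=\eta_0(n)>0$ such that, if $\|\mathbf A-I\|_{C^1(B_1)}\le\eta_0$ and $\Div(\mathbf A\nabla U)=0$ in $B_1$, then for $0<\epsilon<1/8$,
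\begin{equation}\label{3ball}
\sup_{B_{1-\epsilon}}|U|\le C_\epsilon\Big(\sup_{B_{1/4}}|U|\Big)^{\epsilon/32}\Big(\sup_{B_1}|U|\Big)^{1-\epsilon/32}.
\end{equation}
It is a standard consequence of H\"ormander's Carleman estimate for Lipschitz coefficients \cite[Chapter 28]{Ho}. On an annulus, the weight $1/r$ satisfies the strict bracket condition for the Laplacian, and hence for all operators close to it in $C^1$. Cut off on $\{1/8\le r\le1/4\}$ and on $\{1-\epsilon/4\le r\le1\}$, estimate $U$ in $L^2(B_{1-\epsilon/2})$, and optimise the large parameter. The resulting exponent is at least $(\epsilon/4)/8$. Local boundedness then gives \eqref{3ball}.

\begin{proof}[Proof of Theorem \ref{TH3}]
Fix $R\ge2$ with $\log300/\log R<2\gamma-1$. Let $u\in E_\lambda$ with $\|u\|=1$, and put $U(s)=\cosh(sL^{1/2})u=\partial_sW(s)$. By Lemma \ref{Lmass} there is a point $X_0$ with $d(X_0)\ge c/\mu$ and $|u(X_0)|\ge c$. Local boundedness gives
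\begin{equation}\label{apriori}
|U(s,X)|\le C\mu^{n/2}e^{\mu|s|}\qquad\text{when }d(X)\ge c/(4\mu).
\end{equation}

\emph{Step 1: moving away from the boundary.} Let $(s,X)$ be a point with $r=d(X)<r_*$, where the small constant $r_*$ may depend on $R$. Let $Y\in\Gamma$ be the point nearest to $X$, let $\mathbf n$ be the inner normal at $Y$, and put $h(X')=(X'-Y)\cdot\mathbf n$. Near $Y$, the signed distance to $\Gamma$ is $h+O(|X'-Y|^2)$.

Put $A_0=A(X)$ and $e=A_0\mathbf n/(A_0\mathbf n\cdot\mathbf n)$. On $\R^{n+1}$ use the norm $(s'^2+A_0^{-1}X'\cdot X')^{1/2}$, multiplied by the constant that gives $(0,e)$ length one. Let $\mathcal E$ be the ball for this norm with centre $(s,X+4Rre)$ and radius $(4R+\frac12)r$.

The point $(s,X)$ is at distance $4Rr$ from the centre. On $\mathcal E$ we have $h\ge r/2$, and on the concentric ball $\frac14\mathcal E$ we have $h\ge2Rr$. If $r_*$ is small, then $d\ge r/4$ on $\mathcal E$ and $d\ge Rr$ on $\frac14\mathcal E$. The Euclidean diameter of $\mathcal E$ is at most $C_*Rr$, with $C_*=C_*(\beta)$.

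An affine map takes $\mathcal E$ to $B_1$ and turns the equation for $U$ into one with $\|\mathbf A-I\|_{C^1}\le C(n,\beta)R\eta$. Choose $\eta$ so that this is at most $\eta_0$, and apply \eqref{3ball} with $\epsilon=1/(8R+1)$. We find a point $(s',X')$ with
\[
Rr\le d(X')\le(C_*+1)Rr,\qquad|s'-s|\le C_*d(X'),
\]
such that
\[
|U(s,X)|\le C|U(s',X')|^{\theta_0}\Big(\sup_{\mathcal E}|U|\Big)^{1-\theta_0},\qquad\theta_0^{-1}=32(8R+1)\le300R .
\]

\emph{Step 2: iteration.} Starting from $(0,X_0)$, repeat Step 1. This gives points $(s_j,X_j)$ with $r_j=d(X_j)$. Stop at the first index $J$ with $r_J\ge r_*$. Then
\[
R^J\le C\mu,\qquad r_j\le CR^{j-J},\qquad|s_j|\le2C_*r_j,
\]
and $|s_J|\le1$ if $r_*$ is small. Put $b_j=\log^+(1/|U(s_j,X_j)|)$. Then $b_0\le C$ and, by \eqref{apriori},
\[
b_{j+1}\le300R\,\big(b_j+C\log\mu+C\mu r_{j+1}\big).
\]
Summing gives $b_J\le C\,300^J\mu\log\mu$, which is at most $C\mu^{2\gamma}$ by the choice of $R$. Lemma \ref{Lint}, with $K=\{d\ge r_*\}$, gives $e^{-b_J}\le Ce^{C\mu}\|u\|_{L^2(\omega)}^\theta$. This is \eqref{S}.
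\end{proof}

\section{Construction of the counterexamples}

We work in $[0,\rho_0]\times\T^{n-1}$ and write $y=(y_0,y_1,\dots,y_{n-2})$. Only $y_0$ and $y_1$ play a role. The transfer between these two directions rests on the following identity, an explicit version of a device from \cite{KM,Ma}. For $a\in\R$, put
\[
\mathsf E_a(\xi,\zeta)=\begin{pmatrix}2a\sin^2\zeta-\cos\xi\cos\zeta&-2\sin\xi\sin\zeta\\-2\sin\xi\sin\zeta&0\end{pmatrix}.
\]
Then $\mathsf E_a\nabla(\cos\xi+a\cos\zeta)=(\sin\xi\cos\xi\cos\zeta,\ 2\sin^2\xi\sin\zeta)$, and therefore
\begin{equation}\label{transfer}
\Div\big(\mathsf E_a\nabla(\cos\xi+a\cos\zeta)\big)=\cos\zeta .
\end{equation}

The next proposition produces one quasimode. Theorem \ref{TH2} uses it with $q'=q$.

\begin{proposition}\label{block}
Let $0<p<m/2$, $0<q'\le q$ and $\varepsilon>0$, and put $b=1-q'/(1-\alpha)\in[0,1)$. There is $C_0$ with the following property. Fix $0<\rho<\rho_0/8$ and one of the two boundary conditions. For every large integer $\mu$ there are a smooth symmetric matrix $B$ and a smooth function $v$ on $[0,\rho_0]\times\T^{n-1}$ such that:
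\begin{itemize}
\item[(a)] $B=I$ near $x=0$ and for $x\ge4\rho$; moreover $|B-I|\le\varepsilon$ and $\pm x\partial_xB\le mB$.
\item[(b)] $|B(x,y)-B(x',y)|\le C_0|x-x'|^\alpha$ and $|B(x,y)-B(x,y')|\le C_0|y-y'|^b$. If $\alpha=0$, then $|\nabla B|\le C_0/x$.
\item[(c)] $v$ satisfies the boundary condition at $x=0$, vanishes for $x\ge2\rho$, and has $\|v\|=1$. With $c>0$ independent of $\mu$,
\[
\|(\partial_x^2+\Div_yB\nabla_y+\mu^2)v\|\le\exp(-c\mu^{1+q'p}).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Fix $0<\eta<1/10$ with $2p(1+5\eta)<m$. For a small constant $\delta_0$, chosen in Step 4, put
\[
x_0=(\delta_0^3\mu)^{-q'},\qquad\delta=\delta_0x_0^{\alpha/(1-\alpha)} .
\]
For large $\mu$ we have $x_0\le1$, and so
\begin{equation}\label{adiab}
\delta\le\delta_0,\qquad\mu x_0\delta^2=\delta_0^{-1}x_0^{1/q-1/q'}\ge\delta_0^{-1}.
\end{equation}
In Steps 1--3 we work on $x\ge0$, and constants do not depend on $\delta_0$, $\mu$ or $\rho$.

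\emph{Step 1: the normal profile.} In the Neumann case let $G=1$. In the Dirichlet case let $G$ be smooth and positive on $(0,\infty)$, with $G(r)=r$ on $[0,\frac14]$ and $G=1$ on $[\frac12,\infty)$.

Let $h\ge0$ be smooth, with $h=0$ on $[0,2]$ and $h(r)=c_2r^p$ for $r\ge3$. Multiplying $h$ by a small constant, we may assume that
\[
\big|r\,\partial_r\log(1+h^2)\big|\le2p\qquad\text{for all }r .
\]
With $r=x/x_0$, define
\[
f(x)=G(r)\exp\Big(-\mu x_0\int_0^rh\Big),\qquad
\Lambda=\mu^2+\frac{f''}f=\mu^2\Big(1+h^2-\frac{h'}{\mu x_0}+\frac{G''}{(\mu x_0)^2G}\Big).
\]
Then $\Lambda=\mu^2$ for $r\in[0,\frac14]\cup[\frac12,2]$. For small $\delta_0$, \eqref{adiab} shows that $\frac12\le\Lambda/(\mu^2(1+h^2))\le2$, and that $F(s)=\log\Lambda(x_0e^s)$ satisfies
\begin{equation}\label{F}
|F'|\le2p+C\delta_0,\qquad|F''|\le C .
\end{equation}
For $x\ge x_0$ we also have
\begin{equation}\label{logder}
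|f'/f|\le C\sqrt\Lambda,\qquad|(f'/f)'|\le C\sqrt\Lambda/x .
\end{equation}

\emph{Step 2: the diagonal part.} Use the variable $\tau=\delta^{-1}\log(x/x_0)$. For $i\ge0$, let $k_i=\lfloor e^{F(\delta i)/2}\rfloor$, and let $\sigma(i)\in\{0,1\}$ be the parity of $i$. The $i$-th tangential mode is $\cos(k_iy_{\sigma(i)})$. It will be present only where $|\tau-i|<\frac12+\eta$, except that the mode $i=0$ is also present for all $\tau\le0$.

Choose a smooth $2$-periodic function $\varrho$ with
\[
\varrho(\tau)=\tau\ \text{ for }|\tau|\le\tfrac12+\eta,\qquad|\varrho'|\le1+5\eta .
\]
This is possible because $(1+2\eta)/(1-2\eta)<1+5\eta$. Choose $\wt a\in C_0^\infty(-1,1)$ equal to $1$ on $\{|\tau|\le\frac12+\eta\}$. For $\sigma\in\{0,1\}$ and $\tau\ge0$, define $B_\sigma$ by
\[
\log B_\sigma=F(\delta\tau)-F\big(\delta(\tau-\varrho(\tau-\sigma))\big)+\sum_{\sigma(i)=\sigma}\wt a(\tau-i)\big(F(\delta i)-2\log k_i\big).
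\]
For $\tau\le0$, put $B_\sigma=\Lambda/\mu^2$. Both formulas give $1$ near $\tau=0$, so $B_\sigma$ is smooth. By construction,
\begin{equation}\label{match}
k_i^2B_{\sigma(i)}=\Lambda\qquad\text{for }|\tau-i|\le\tfrac12+\eta,
\end{equation}
and this also holds for $i=0$ and all $\tau\le0$.

The rounding errors $F(\delta i)-2\log k_i$ are $O(1/\mu)$, and $1/\mu\le\delta_0\delta$ by \eqref{adiab}. Since $x\partial_x=\delta^{-1}\partial_\tau$, \eqref{F} gives, for $\tau\ge0$,
\[
x\partial_x\log B_\sigma=F'(\delta\tau)\,\varrho'(\tau-\sigma)+O(\delta_0).
\]
For $\tau\le0$, both $B_\sigma-1$ and $x\partial_xB_\sigma$ are $O((\mu x_0)^{-2})$. Thus $B^0=\diag(B_0,B_1,1,\dots,1)$ satisfies
\begin{equation}\label{B0}
|B^0-I|\le C\delta,\qquad|x\partial_xB^0|\le2p(1+5\eta)+C\delta_0 .
\end{equation}

\emph{Step 3: the transfers.} Let $0\le a\le1$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-\frac12-\eta,\frac12+\eta)$. Put $a_i=a(\tau-i)$, except that $a_0=1$ for $\tau\le0$. Regard the $a_i$ as functions of $x$, and set
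\[
u=f(x)\sum_{i\ge0}a_i(x)\cos(k_iy_{\sigma(i)}).
\]
By \eqref{match} and $f''+\mu^2f=\Lambda f$,
\begin{equation}\label{err}
(\partial_x^2+\Div_yB^0\nabla_y+\mu^2)u=f\sum_ie_i\cos(k_iy_{\sigma(i)}),\qquad e_i=a_i''+2a_i'\frac{f'}f .
\end{equation}
The function $e_i$ vanishes outside
\[
J_i=\{\tau>0:\ \tfrac12<|\tau-i|<\tfrac12+\eta\},
\]
and these sets are pairwise disjoint. On a component of $J_i$ exactly one other mode $i'=i\pm1$ is present, and $a_{i'}=1$ there. On that component,
\[
u=f\,(\cos\xi+a_i\cos\zeta),\qquad\xi=k_{i'}y_{\sigma(i')},\quad\zeta=k_iy_{\sigma(i)} .
\]
There we define, in the ordered pair of variables $(y_{\sigma(i')},y_{\sigma(i)})$,
\[
E=-e_i\,D^{-1}\mathsf E_{a_i}(\xi,\zeta)D^{-1},\qquad D=\diag(k_{i'},k_i).
\]
All other entries of $E$ are zero, and $E=0$ outside $\bigcup_iJ_i$. The matrix $E$ is smooth and symmetric. By \eqref{transfer} and \eqref{err},
\begin{equation}\label{exact}
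(\partial_x^2+\Div_y(B^0+E)\nabla_y+\mu^2)u=0 .
\end{equation}

Write $k=\sqrt\Lambda$. On $J_i$, both $k_i$ and $k_{i'}$ are comparable to $k$. Also $k\ge\mu/2$ and $x\ge x_0$, so $k\delta x\ge1$ by \eqref{adiab}. The $j$-th derivative of $a_i$ is $O((\delta x)^{-j})$. With \eqref{logder}, this gives
\[
|e_i|\le\frac{Ck}{\delta x},\qquad|e_i'|\le\frac{Ck}{(\delta x)^2}.
\]
Using \eqref{adiab} again, we find
\begin{equation}\label{E}
|E|\le\frac C{k\delta x}\le C\delta,\qquad|x\partial_xE|\le\frac C{k\delta^2x}\le C\delta_0,\qquad|\nabla_yE|\le\frac C{\delta x}.
\end{equation}

\emph{Step 4: truncation.} With $\chi$ as in Section 4, put
\[
B=I+\chi\Big(\frac x{2\rho}\Big)(B^0+E-I),\qquad v=\frac{\chi(x/\rho)u}{\|\chi(x/\rho)u\|}.
\]
By \eqref{B0} and \eqref{E},
\[
|B-I|\le C\delta,\qquad|x\partial_xB|\le2p(1+5\eta)+C\delta_0,
\]
and $B=I$ for $x\le x_0/4$. Now fix $\delta_0$ so small that (a) holds. From here on, constants may depend on $\delta_0$.

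For (b), we have
\[
|B(x,y)-B(x',y)|\le C\min\Big(\delta,\frac{|x-x'|}{x_0}\Big)\le C\delta^{1-\alpha}x_0^{-\alpha}|x-x'|^\alpha\le C|x-x'|^\alpha .
\]
Interpolating between the first and last bounds in \eqref{E}, the $b$-H\"older seminorm of $B$ in $y$ is at most $C\mu^{b-1}/(\delta x_0)$. This is bounded, because $\mu^{b-1}$ and $\delta x_0$ are both constant multiples of $x_0^{1/(1-\alpha)}$. If $\alpha=0$, then $\delta=\delta_0$, and \eqref{E} gives $|\nabla B|\le C/x$.

For (c), note that near $x=0$ we have $u=G(x/x_0)\cos(\mu y_0)$, which satisfies the chosen boundary condition. Since $u=\cos(\mu y_0)$ for $x_0/2\le x\le x_0$, the normalising factor satisfies $\|\chi(x/\rho)u\|^2\ge cx_0$. By \eqref{exact}, the only error is the commutator $[\partial_x^2,\chi(x/\rho)]u$. It is supported in $\{\rho\le x\le2\rho\}$ and bounded by $C_\rho\mu^Cf(\rho)$. For large $\mu$,
\[
f(\rho)\le\exp\big(-c\mu x_0(\rho/x_0)^{p+1}\big)=\exp(-c_\rho\mu^{1+q'p}).
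\]
This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{TH2}]
We may assume $\varepsilon<1/2$. Take $q'=q$, so that $b=\alpha/(1+\alpha)$. Since $\gamma<\gamma_*$, there is $p<m/2$ with $1+qp>2\gamma$.

We apply Proposition \ref{block} repeatedly, with the Dirichlet condition at even steps and the Neumann condition at odd steps. Start with any $\rho_1<\rho_0/8$. Given $\rho_j$, choose $\mu_j\ge j$ so large that the resulting pair $(B^{(j)},v_j)$ has an error in (c) of at most $\epsilon_j/2$, where
\[
\lambda_j=\mu_j^2,\qquad\epsilon_j=\exp(-j\lambda_j^\gamma).
\]
Then choose $\rho_{j+1}\le\rho_j/8$ so small that
\[
B^{(j)}=I\ \text{ for }x\le8\rho_{j+1},\qquad\|\nabla_yv_j\|_{L^2(x<4\rho_{j+1})}\le\epsilon_j/4 .
\]

Put $B=I+\sum_j(B^{(j)}-I)$ in the collar of $\Gamma_*$, and $B=I$ in the rest of the collar. The summands are supported in disjoint intervals of $x$, which accumulate only at $0$. So $B$ is smooth for $x>0$ and satisfies the inequalities in (a), and it satisfies (b) with $2C_0$ in place of $C_0$. Let $A$ be the corresponding matrix in the collar, extended smoothly and positive definitely to the rest of $\Omega$. It has the regularity claimed in the theorem.

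On the support of $v_j$ we have $B=B^{(j)}$, except on $\{x<4\rho_{j+1}\}$, where $|B-B^{(j)}|\le1/2$. Let $\phi$ be in the form domain $\mathcal V$ for the boundary condition used at step $j$. Integration by parts gives
\[
\Big|\int_\Omega\big(A\nabla v_j\cdot\nabla\phi-\lambda_jv_j\phi\big)\Big|
\le\frac{\epsilon_j}2\|\phi\|+\frac{\epsilon_j}8\|\nabla_y\phi\|_{L^2(x<\rho_0)}\le\epsilon_j\|\phi\|_{\mathcal V}.
\]
If $\omega$ is at positive distance from $\Gamma_*$, then $v_j=0$ on $\omega$ for large $j$. Lemma \ref{Lquasi}, applied to the even indices and to the odd indices, proves (i)--(iii) for both boundary conditions.
\end{proof}

For Example 2, repeat this proof with $\gamma=1$ and $q'=(1-\alpha)^2\le q$. Then $b=\alpha$, and a number $p<m/2$ with $1+q'p>2$ exists precisely when $m>2/(1-\alpha)^2$.

\end{document}
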